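# Tight Bounds on the Advantage of Data Driven Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is gained in similarity-based classification by learning the goodness criterion from data. In the framework of Kar and Jain [1], a point is embedded by applying a *transfer function* to differences of its similarities to pairs of landmarks, and this function is tuned to the task. We show that on a domain of $N$ points, tuning a monotone transfer function improves the hinge-loss margin over the best fixed, possibly randomized, criterion by a worst-case factor of $\Theta(\log N)$. For ramp functions with slopes up to $\Lambda$, the factor is $\Theta(\log\log\Lambda)$. The gap is attained by the Gaussian kernel. It holds against every bounded feature of a point and two landmarks, so no change of similarity function removes it. With three landmarks, in contrast, one fixed criterion replaces all monotone transfer functions at a cost independent of $N$. The hard tasks are exclusive-ors of a halfplane and a threshold.

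## 1 Introduction

Many learning problems come with a natural measure of similarity but no natural feature vectors. A standard way to use such a measure is to sample a few *landmarks*, describe each point by its similarities to them, and train a linear classifier. Balcan and Blum [2] and Wang et al. [3] gave *goodness* criteria under which this succeeds. Kar and Jain [1] proposed to learn the criterion as well. Their features have the form $f(K(x,x^+)-K(x,x^-))$, and their algorithm FTUNE searches for the best transfer function $f$ in a family, in practice a family of ramps. Later work treated other supervised problems [5] and learned the similarity itself [6].

It is natural to ask whether the guarantees of [1] can be obtained without this search. A poorly scaled similarity may need a particular transfer function, but one might hope to repair that once and for all by redesigning the similarity or the features. To rule this out, one needs a lower bound against *all* features built from two landmarks.

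Three kinds of lower bound are known in this area, and none applies. The first concerns a given kernel used as a similarity [7], and does not allow it to be replaced. The second concerns features chosen independently of the data [8, 12]. It includes the logarithmic bounds for thresholds [9, 10] and the polynomial bounds for halfplanes [13], but landmarks make both of these classes easy. The third fixes the marginal distribution and uses many nearly uncorrelated targets [4, 11]. For a class of bounded VC dimension this cannot give a growing bound, because a cover of constant size under that marginal is already a good feature set [11].

We determine the advantage of tuning up to constant factors. We first show that a random transfer function, drawn independently of the task, simulates every monotone one at a cost of $O(\log N)$ in the margin. It simulates every ramp of slope at most $\Lambda$ at a cost of $O(\log\log\Lambda)$. A third landmark removes the dependence on $N$ and $\Lambda$ entirely.

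Our main result is that both costs are unavoidable with two landmarks. We give a class of constant VC dimension in $\mathbb R^3$ on which a tuned ramp, applied to eight fixed similarities, has constant margin under *every* distribution. Every fixed criterion on landmark pairs has margin $O(1/\log N)$ on some task from this class. We then transfer the example to a single Gaussian kernel, which is the setting of the UCI experiments in [1]. Finally, we show that an unbounded gap remains when the landmarks of the fixed criterion are selected optimally. To our knowledge, these are the first separations of learned criteria from all fixed ones.

The proofs borrow several ideas. The logarithmic upper bounds use the usual dyadic decomposition of thresholds. The lower bound spreads mass evenly over distance scales, as do the Hilbert-matrix arguments for thresholds [10, 14]. It hides information in a random line, as in Shamir's secret sharing [15]. The new difficulty is that the features see two examples from the task, and the weights know exactly where these lie relative to the target.

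## 2 Methodology

A *task* on a finite domain $\mathcal X$ is a distribution $\mathcal D$ and a labeling $\ell:\mathcal X\to\{\pm1\}$ under which both classes have positive mass. We write $\mathcal D^\pm$ for the class conditional distributions. The *risk* of $G:\mathcal X\to\mathbb R$ is $\mathbb E_{x\sim \mathcal D}[(1-\ell(x)G(x))_+]$.

A *similarity* is any function $K:\mathcal X^2\to[-1,1]$, and a *transfer function* is an antisymmetric $f:\mathbb R\to[-1,1]$. We call $f$ *monotone* if it is nondecreasing. The *ramp* of slope $\lambda\ge1$ is $\rho_\lambda(u)=\max\{-1,\min\{1,\lambda u\}\}$.

**Definition 1** ([1], Definition 6, with the hinge loss). *A similarity $K$ is $(\epsilon,B)$-good for a task under $f$ if, for some $w:\mathcal X^2\to[-B,B]$, the function*
$$G(x)=\mathbb E_{x^+\sim\mathcal D^+,\,x^-\sim\mathcal D^-}\big[w(x^+,x^-)\,f(K(x,x^+)-K(x,x^-))\big]$$
*has risk at most $\epsilon$.*

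This $G$ is the mean of the landmarked classifier of [1]. The conditional expectation written there equals $\ell(x)G(x)$ when $w$ is symmetric. The parameter $B$ is the inverse margin, and $\tilde O(B^2/\epsilon_1^2)$ random landmark pairs give risk $\epsilon+\epsilon_1$ ([1], Theorem 7).

We compare tuning with a very general notion of fixed criterion.

**Definition 2.** *A* pair criterion *is a random function $h_\omega:\mathcal X^3\to[-1,1]$ whose law does not depend on the task. It is $(\epsilon,B)$-good for a task if, for some weights with $|w|\le B$, the function*
$$G(x)=\mathbb E_{\omega,\;x^+\sim\mathcal D^+,\;x^-\sim\mathcal D^-}\big[w(\omega,x^+,x^-)\,h_\omega(x;x^+,x^-)\big]\tag{1}$$
*has risk at most $\epsilon$. In a* triple criterion*, $h_\omega$ and $w$ also depend on a third, independent landmark $x^\circ\sim\mathcal D$.*

The weights may depend on the task in any way. Appendix A relates this definition to earlier models. We call a *list* of similarities good under $f$ if the criterion $f(K_\omega(x,x^+)-K_\omega(x,x^-))$ is good, where $K_\omega$ is uniform in the list.

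We begin with the ways in which tuning can be avoided.

**Theorem 3.** *Let $K$ be a similarity on $N$ points, and let $0<\epsilon_1\le B$ and $\Lambda\geq1$.*

1. *One pair criterion is $(\epsilon,B\lceil3\log_2N\rceil)$-good for every task for which $K$ is $(\epsilon,B)$-good under some monotone transfer function.*
2. *One triple criterion is $(\epsilon+\epsilon_1,B^2/\epsilon_1)$-good for all these tasks. This also holds for lists of similarities.*
3. *One pair criterion is $\big(\epsilon+\epsilon_1,\,B\lceil\log_2(2+2B\epsilon_1^{-1}\ln\Lambda)\rceil\big)$-good for every task for which $K$ is $(\epsilon,B)$-good under some ramp of slope at most $\Lambda$.*

*Proof.* Suppose the transfer functions $f_0=0,f_1,\dots,f_M$ satisfy $f_0\le f_1\le\dots\le f_M$ on $[0,\infty)$. Put $L=\lceil\log_2(M+1)\rceil$ and $f_k=f_M$ for $k>M$. Draw $j$ uniformly from $\{0,\dots,L-1\}$, draw independent uniform signs $\xi_a$, and set
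$$\phi=\sum_{a=1}^{2^{L-j}}\xi_a\big(f_{a2^j}-f_{(a-1)2^j}\big).$$
The absolute values of the terms telescope, so $\phi$ is a transfer function. For $k\le M$, the interval $(0,k]$ is a disjoint union of dyadic blocks, with at most one of each length. Let $c_k=L\xi_a$ if its block of length $2^j$ is $((a-1)2^j,a2^j]$, and let $c_k=0$ if there is no such block. Then
$$f_k=\mathbb E[c_k\phi],\qquad |c_k|\le L.\tag{2}$$

For the first claim, let $\mathcal U$ be the set of positive values of $K(x,x')-K(x,x'')$, so that $|\mathcal U|<N^3$. The steps $\sigma_u(v)=\operatorname{sgn}(v)\mathbf 1[|v|\ge u]$, $u\in\mathcal U$, form a chain as above. On all arguments that occur, a monotone $f$ equals $\sum_u p_u\sigma_u$ with $p_u\ge0$ and $\sum_u p_u\le1$. By (2), the criterion $\phi(K(x,x^+)-K(x,x^-))$ reproduces $G$ exactly with weights at most $BL$.

For the second claim, write $\Delta(x)=K(x,x^+)-K(x,x^-)$, put $\eta=\epsilon_1/B$, and use
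$$h(x;x^+,x^-,x^\circ)=\operatorname{sgn}(\Delta(x))\,\mathbf 1\big[|\Delta(x)|\ge|\Delta(x^\circ)|\big].$$
Fix $x^+,x^-$ and $u\in\mathcal U$, and let $S=\{x:|\Delta(x)|\ge u\}$. If $\mathcal D(S)\le\eta$, give every $x^\circ$ weight zero. Otherwise give weight $1/\eta$ to the mass $\eta$ of $S$ on which $|\Delta|$ is smallest, with a fractional weight on one point if needed. In both cases the weighted mean of $h$ over $x^\circ$ is within $\eta$ of $\sigma_u\circ\Delta$ in $L^1(\mathcal D)$. Combining these means with the coefficients $p_uw(x^+,x^-)$ approximates $G$ within $B\eta=\epsilon_1$ in $L^1(\mathcal D)$, using weights at most $B/\eta$. For a list, do this for each member.

For the third claim, apply (2) to the ramps with slopes $(1+\eta)^k\le\Lambda$, $k\geq0$. There are at most $1+2\eta^{-1}\ln\Lambda$ of them, and every ramp of slope at most $\Lambda$ is uniformly within $\eta$ of one. □

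The rest of the paper shows that the dependence on $N$ and $\Lambda$ cannot be improved.

### 2.1 A class that requires learning the transfer function

Write points of $\mathbb R^3$ as $x=(s,y,z)$, and let $\mathcal C$ be the class of labelings
$$\ell(x)=\operatorname{sgn}(y-as-b)\cdot\operatorname{sgn}(z-t),\qquad a,b,t\in\mathbb R.$$
A *$\mathcal C$-task* on a finite set has an arbitrary distribution and a labeling from $\mathcal C$ that does not vanish on the set. We call a set *generic* if its $s$-coordinates are distinct, its $z$-coordinates are distinct, and no three of its projections to the $(s,y)$-plane are collinear.

**Theorem 4.** *For every integer $m\ge2$ there is a generic set $\mathcal X_m\subset\mathbb R^3$ of $n=36\cdot2^{18m+5}$ points with the following properties.*

1. *There is a list of eight similarities that, for every $\mathcal C$-task on $\mathcal X_m$ and every $\epsilon\in[1/n,1]$, is $(\epsilon,2^{14}/\epsilon^2)$-good under some ramp of slope at most $n(12n^2)^n$.*
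2. *For every pair criterion on $\mathcal X_m$ there is a $\mathcal C$-task on which every function (1) with $|w|\le B$ has risk at least $1-10^4B/m$.*

We prove the first part here, for any generic set of $n$ points, and the second part in Section 2.2. For the first part, landmark pairs supply the halfplane and the slope of the ramp supplies the threshold.

For distinct $x^+,x^-$, define $o(x)=\operatorname{sgn}\det(x^+-x^-,\,x-x^-)$, where the determinant is taken in the $(s,y)$-plane. At the landmarks themselves, set $o(x^+)=1$ and $o(x^-)=-1$. The following is a standard leave-one-out argument (see [16]).

**Lemma 5.** *Let $P,Q$ be distributions on a generic set whose projections are strictly separated by a line, and let $M_+,M_-\ge1$ be integers. There is a distribution $\pi\le M_+M_-\,(P\times Q)$ on pairs $(x^+,x^-)$ such that*
$$\Pr_{\pi,\,x\sim P}[o(x)\ne1]\le\frac1{M_++1},\qquad \Pr_{\pi,\,x\sim Q}[o(x)\ne-1]\le\frac1{M_-+1}.$$

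*Proof.* Draw $M_+$ points from $P$ and $M_-$ points from $Q$. The $M_+M_-$ projected differences between a $P$-point and a $Q$-point lie in an open halfplane through the origin. Let $(x^+,x^-)$ be a pair whose difference is most clockwise, and let $\pi$ be its law. A union bound over the indices gives $\pi\le M_+M_-(P\times Q)$.

Now draw one more point $x\sim P$. If $o(x)\neq1$, then $x-x^-$ is strictly more clockwise than every difference not involving this draw. At most one of the $M_++1$ draws from $P$ can take part in such a difference. Exchangeability gives the first bound. The second follows in the same way, using $x^+-x$. □

*Proof (of Theorem 4, Part 1).* For each $x$ we define four rankings $k_i(x,\cdot)$ of the domain by the numbers $1,\dots,n$. The ranking $k_0$ is arbitrary and does not depend on $x$. The other three give $x$ itself rank $n$ and order the remaining points $x'$ as follows:

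- $k_3$ orders them by increasing slope $(y'-y)/(s'-s)$;
- $k_1$ puts those with $s'<s$ first, and orders each of the two groups by increasing slope;
- $k_2$ does the same but puts those with $s'>s$ first.

Let $q_i(x)=\operatorname{sgn}(k_i(x,x^+)-k_i(x,x^-))$. Then $q_0$ is a constant $\pm1$, and
$$q_1+q_2-q_3=o.\tag{3}$$
This is immediate at $x^+$ and $x^-$. At any other point, the left side is $q_3$ if $s^+-s$ and $s^--s$ have the same sign, and $-q_3$ otherwise. It is therefore the sign of $(y^+-y)(s^--s)-(y^--y)(s^+-s)$, which is the determinant defining $o$.

Fix a task and put $\eta=\epsilon/16$. Let $S$ be either $\{z<t\}$ or $\{z>t\}$, and let $p_\pm$ be the $\mathcal D$-masses of the two classes within $S$. We claim that there is a function $F_S=\sum_{i=0}^3\mathbb E_{x^+,x^-}[w_{S,i}\,q_i]$ with
$$|w_{S,i}|\le4/\eta^2,\qquad \sum_i\mathbb E|w_{S,i}|\le3,\qquad \mathbb E_{\mathcal D}\big[\mathbf 1_S(1-\ell F_S)_+\big]\le4\eta.$$
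If $\min\{p_+,p_-\}<\eta$, a constant $\pm1$ built from $q_0$ suffices. Otherwise, apply Lemma 5 to the two classes within $S$, with $M_\pm=\lceil p_\pm/\eta\rceil$, and take $F_S=\mathbb E_\pi[o]$. The density of $\pi$ with respect to $\mathcal D^+\times\mathcal D^-$ is at most $M_+M_-/(p_+p_-)\le4/\eta^2$, so (3) gives the required weights. Each class contributes at most $2p_\pm/(M_\pm+1)\le2\eta$ to the loss. This proves the claim. Calling the two functions $F_<$ and $F_>$, we see that
$$F=F_>+\mathbf 1[z<t]\,(F_<-F_>)$$
has risk at most $8\eta=\epsilon/2$.

Let $\nu(x)\in[n]$ be the rank of the $z$-coordinate of $x$, and let $\Gamma=12n^2$. The eight similarities are
$$K_i(x,x')=\frac{k_i(x,x')}{n},\qquad K_{i+4}(x,x')=\Gamma^{-\nu(x)}K_i(x,x'),\qquad 0\le i\le3.$$
Choose the slope $n\Gamma^{\nu_0}$, where $\nu_0$ is the number of points with $z<t$. The feature given by $K_i$ is then $q_i$. The feature given by $K_{i+4}$ equals $q_i$ when $z<t$, and is at most $n/\Gamma$ in absolute value when $z>t$. The weights $8w_{>,i}$ and $8(w_{<,i}-w_{>,i})$ therefore reproduce $F$ up to a uniform error of $6n/\Gamma\le\epsilon/2$. They are bounded by $64/\eta^2=2^{14}/\epsilon^2$. □

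### 2.2 A lower bound for all pair criteria

We first work in the continuum. Let $U_j$ be the uniform distribution on $[-2^j,2^j]$ and let $H=2^{3m+1}$. A random task is obtained by drawing, independently and uniformly,
$$a,b,t\in[-H,H],\qquad \kappa\in\{m+1,\dots,2m\}.$$
To draw a point from its distribution $\mathcal D$, choose $s\in[0,1]$ and a *level* $j\in[m]$ uniformly. Then choose $r\sim U_{\kappa-j}$ and $u\sim U_j$ independently, and output
$$x=(s,\;as+b+r,\;t+u),\qquad \ell(x)=\operatorname{sgn}(r)\operatorname{sgn}(u).$$

Points of low level are close to the threshold and far from the line, and points of high level are the opposite. Informally, reading $\operatorname{sgn}(u)$ takes one landmark of lower level than $x$. Reading $\operatorname{sgn}(r)$ takes two landmarks of higher level, since two points are needed to fix a line. A pair cannot do both.

To make this precise, define $T_jg(v)=\mathbb E_{u\sim U_j}[\operatorname{sgn}(u)g(v+u)]$. The second part of the next lemma is an estimate of Littlewood–Paley type. Its sum over $\kappa$ is the reason for making $\kappa$ random.

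**Lemma 6.** *Let $g,g_1,\dots,g_k:\mathbb R\to[-1,1]$ be measurable.*

1. *The function $T_jg$ is bounded by $1$ and is $2^{1-j}$-Lipschitz.*
2. *Let $v$ be uniform on an interval of half-length $W$, and let $J$ be a set of integers with $2^j\le W$ for all $j\in J$. Then*
$$\sum_{\kappa\in\mathbb Z}\mathbb E_v\Big[\Big(\sum_{p\in[k]:\ \kappa-p\in J}T_{\kappa-p}\,g_p(v)\Big)^2\Big]\le32k.$$

*Proof.* If $\Phi$ is a primitive of $g$, then $T_jg(v)=2^{-j-1}\big(\Phi(v+2^j)-2\Phi(v)+\Phi(v-2^j)\big)$. Since $\Phi$ is $1$-Lipschitz, the first part follows.

For the second part, set each $g_p$ to zero outside the concentric interval of half-length $2W$. This leaves the left side unchanged and gives $\|g_p\|_2^2\le4W$. The Fourier multiplier $\mu_j$ of $T_j$ satisfies
$$|\mu_j(\xi)|=\frac{1-\cos(2^j\xi)}{2^j|\xi|}\le\min\Big\{\frac{2^j|\xi|}2,\frac2{2^j|\xi|}\Big\},$$
so $\sum_{j\in\mathbb Z}|\mu_j(\xi)|\le4$. For each $\xi$, Young's convolution inequality on $\mathbb Z$ gives
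$$\sum_\kappa\Big|\sum_{p:\ \kappa-p\in J}\mu_{\kappa-p}(\xi)\hat g_p(\xi)\Big|^2\le16\sum_p|\hat g_p(\xi)|^2.$$
The density of $v$ is at most $1/(2W)$. By Plancherel's theorem, the left side in the lemma is at most $16\cdot k\cdot4W/(2W)=32k$. □

**Lemma 7.** *For every measurable $h:(\mathbb R^3)^3\to[-1,1]$,*
$$\mathbb E_{a,b,t,\kappa}\;\mathbb E_{x',x''\sim\mathcal D}\,\Big|\mathbb E_{x\sim\mathcal D}\big[\ell(x)h(x;x',x'')\big]\Big|\le\frac{1341}m.$$

*Proof.* We mark the variables that generate $x'$ and $x''$ with one and two primes. Let $\mathcal E$ be the event that $j'\le j''$ and $|s'-s''|\ge2^{-m}$. It suffices to bound the contribution of $\mathcal E$ by $670/m$. Exchanging the two landmarks then handles $j''\le j'$, and $\Pr[|s'-s''|<2^{-m}]\le2^{1-m}\le1/m$.

Given $s,x',x''$, let $F_{i,j}(y,z)$ be the result of applying $T_i$ in $y$ and $T_j$ in $z$ to $h((s,y,z);x',x'')$. With $\theta=as+b$, the innermost expectation in the lemma equals $\frac1m\mathbb E_s[S]$, where
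$$S=\sum_{j=1}^mF_{\kappa-j,\,j}(\theta,t).$$
We show in four steps that $\mathbb E[\mathbf 1_{\mathcal E}|S|]\le670$.

*Step 1: splitting the sum.* Let $y=a_0s+b_0$ be the line through the projections of the two landmarks. Put
$$\theta_0=a_0s+b_0,\qquad \alpha=\frac{s-s''}{s'-s''},\qquad A=|\alpha|+|1-\alpha|\geq1,\qquad i'=\kappa-j'.$$
Then
$$\theta=\theta_0-\alpha r'-(1-\alpha)r'',\qquad t=z'-u'.\tag{4}$$
On $\mathcal E$ we have $|r'|,|r''|\le2^{i'}$, so $|\theta-\theta_0|\le A2^{i'}$. Also $|t-z'|\le2^{j'}$. Define
$$S_1=\sum_{j=1}^{j'}F_{\kappa-j,\,j}(\theta_0,t),\qquad S_2=\sum_{j=j'+1}^mF_{\kappa-j,\,j}(\theta,z').$$
By Lemma 6.1 and the inequality $\min\{1,v\}\le\sqrt v$, on $\mathcal E$ we have
$$|S-S_1-S_2|\le\sum_{j\le j'}2\min\{1,A2^{j-j'}\}+\sum_{j>j'}2^{1+j'-j}\le7\sqrt A+2.\tag{5}$$
Moreover $A\le2/|s'-s''|$ and $A/|\alpha|\le2/|s-s''|$. Since $\mathbb E|s'-s''|^{-1/2}=8/3$,
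$$\mathbb E\sqrt A\le4,\qquad \mathbb E\sqrt{A/|\alpha|}\le4.\tag{6}$$

*Step 2: decoupling the landmarks from the task.* Put
$$\Xi=(s,s',s'',\kappa,j',j'',r',r'',u'),\qquad V=(a_0,\,b_0,\,z',\,z''-z').$$
The landmarks are functions of $(s',s'',V)$. By (4), $S_1$ and $S_2$ are functions of $(\Xi,V)$.

Given $\Xi$, the vector $(a,b,t,u'')$ is uniform on the box $\mathcal B=[-H,H]^3\times[-2^{j''},2^{j''}]$. The vector $V$ is its translate by $(a_0-a,\,b_0-b,\,u',\,-u')$, which depends only on $\Xi$. On $\mathcal E$ this shift lies in $\mathcal B$, because
$$|a_0-a|=\frac{|r'-r''|}{|s'-s''|}\le2^{3m},\qquad |b_0-b|\le|r'|+|a_0-a|\le H,\qquad |u'|\le2^{j''}\le H.$$
So on $\mathcal E$ the conditional density of $V$ is at most $16$ times the uniform density on $2\mathcal B$.

Let $\mathbb E^*$ denote expectation when $\Xi$ has its original law and, given $\Xi$, the vector $V$ is uniform on $2\mathcal B$. Then
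$$\mathbb E\big[\mathbf 1_{\mathcal E}(|S_1|+|S_2|)\big]\le16\,\mathbb E^*\big[\mathbf 1_{\mathcal E}(|S_1|+|S_2|)\big].\tag{7}$$
Let $\mathcal G=(s,s',s'',j'',V)$. It determines the landmarks, the functions $F_{i,j}$, and the numbers $\theta_0,z',\alpha,A$. Under the new law, $V$ depends on $\Xi$ only through $j''$. Hence, given $\mathcal G$, the variables $\kappa$ and $j'$ are still independent and uniform. Given these as well, $r',r'',u'$ are independent with laws $U_{i'},U_{\kappa-j''},U_{j'}$.

*Step 3: the low levels.* Condition on $\mathcal G$ and $j'$. Then $\kappa$ is uniform on $m$ values, and $t$ is independently uniform on an interval of half-length $2^{j'}$. For $p\in[2m]$, let
$$g_p(z)=\mathbb E_{r\sim U_p}\big[\operatorname{sgn}(r)\,h((s,\theta_0+r,z);x',x'')\big].$$
These functions are determined by $\mathcal G$, and $S_1=\sum_{p:\ \kappa-p\in[j']}T_{\kappa-p}g_p(t)$. Lemma 6.2 gives $\mathbb E^*[S_1^2\mid\mathcal G,j']\le32\cdot2m/m=64$. Thus $\mathbb E^*|S_1|\le8$.

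*Step 4: the high levels.* Condition on $\mathcal G$. For $p\in[m]$, now let
$$g_p(y)=\mathbb E_{u\sim U_p}\big[\operatorname{sgn}(u)\,h((s,y,z'+u);x',x'')\big],\qquad \Psi_{\kappa,i}=\sum_{p\in[m]:\ \kappa-p<i}T_{\kappa-p}g_p.$$
Then $S_2=\Psi_{\kappa,i'}(\theta)$. The pair $(\kappa,i')$ takes each value with probability at most $1/m^2$, and $i'\in[2m]$.

Let $I_i$ be the interval with center $\theta_0$ and half-length $A2^i$. Fix $\kappa,i',r''$ such that $\mathcal E$ holds. By (4), $\theta$ is then uniform on a subinterval of $I_{i'}$ of half-length $|\alpha|2^{i'}$. Applying Lemma 6.2 for each $i$, we obtain
$$\mathbb E^*[\mathbf 1_{\mathcal E}S_2^2\mid\mathcal G]\le\frac{A}{|\alpha|m^2}\sum_{i=1}^{2m}\sum_{\kappa}\mathbb E_{v\sim I_i}\big[\Psi_{\kappa,i}(v)^2\big]\le\frac{64A}{|\alpha|}.$$
By Cauchy–Schwarz and (6), $\mathbb E^*[\mathbf 1_{\mathcal E}|S_2|]\le32$.

Together with (5), (6) and (7), this gives $\mathbb E[\mathbf 1_{\mathcal E}|S|]\le30+16(8+32)=670$. □

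*Proof (of Theorem 4, Part 2).* All the distributions above are supported in $[0,1]\times[-3H,3H]^2$. Partition this box into cubes of side $\delta=2^{-m}/H$. There are $36H^2/\delta^3=n$ cubes. Choose one point from each so that the resulting set $\mathcal X_m$ is generic.

Let $\bar{\mathcal D}$ be the image of $\mathcal D$ under rounding to $\mathcal X_m$. Almost surely, $\ell$ does not vanish on $\mathcal X_m$. Rounding changes a label only if $|r|\le(H+1)\delta$ or $|u|\le\delta$, which has probability at most $H\delta=2^{-m}$. In particular, both classes have mass at least $1/4$ under $\bar{\mathcal D}$.

For $h:\mathcal X_m^3\to[-1,1]$, put $\operatorname{cor}_h(x',x'')=\mathbb E_{x\sim\bar{\mathcal D}}[\ell(x)h(x;x',x'')]$. Applying Lemma 7 to $h$ composed with rounding gives
$$\mathbb E_{a,b,t,\kappa}\,\mathbb E_{x',x''\sim\bar{\mathcal D}}\,|\operatorname{cor}_h(x',x'')|\le\frac{1341}m+2^{1-m}\le\frac{1400}m.\tag{8}$$
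Now take $h=h_\omega$ and average over $\omega$. Since $\bar{\mathcal D}^+\times\bar{\mathcal D}^-\le6\,\bar{\mathcal D}\times\bar{\mathcal D}$, some task satisfies $\mathbb E_{\omega,x^+,x^-}|\operatorname{cor}_{h_\omega}(x^+,x^-)|\le10^4/m$. On this task, every function (1) with $|w|\le B$ has $\mathbb E[\ell G]\le10^4B/m$. Its risk is at least $1-\mathbb E[\ell G]$. □

### 2.3 Working with a single Gaussian kernel

Theorem 4 uses eight asymmetric similarities. We now merge them into one Gaussian kernel by giving each point a random tag that is irrelevant to its label.

**Theorem 8.** *For every $m\ge2$ there are a set of $N$ points in Euclidean space, a family of tasks on it, and a number $\Lambda$, with $\log N=\Theta(m)$ and $\log\log\Lambda=\Theta(m)$, such that the following hold.*

1. *For every task in the family and every $\epsilon\in[2^{-m},1]$, the kernel $\exp(-\|v-v'\|^2)$ is $(2\epsilon,2^{22}/\epsilon^2)$-good under some ramp of slope at most $\Lambda$.*
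2. *Every pair criterion that is $(1/2,B)$-good for all tasks in the family has $B\ge m/(2\cdot10^4)$.*

*Proof.* Let $\mathcal T=\mathbb Z_3\times\{\pm1\}\times\{0,\dots,7\}\times[2^{17}n^3]$. The domain is $\mathcal X_m\times\mathcal T$, of size $N=48\cdot2^{17}n^4$. The tasks are the $\mathcal C$-tasks on $\mathcal X_m$, with an independent uniform tag from $\mathcal T$ attached to each point.

For $\tilde x=(x,c,\beta,i,e)$ and $\tilde x'=(x',c',\beta',i',e')$, set
$$Y(\tilde x,\tilde x')=\begin{cases}\beta'K_{i'}(x,x')&c'=c+1,\\ \beta K_i(x',x)&c'=c-1,\\0&c'=c.\end{cases}$$
This matrix is symmetric with zero diagonal. Let $\zeta=1/(16N)$ and let $C=\ln(1+2\zeta Y)$ entrywise. The entries of $C$ are at most $1/(4N)$ in absolute value, so $\frac12((\ln2)I+C)$ is positive definite by diagonal dominance. Identify the domain with a set of vectors having this Gram matrix. Distinct points are then at squared distance $\ln2-C(\tilde x,\tilde x')$, so the Gaussian kernel between them is $\frac12+\zeta Y(\tilde x,\tilde x')$.

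Fix a task, and let $\lambda$, $w$ and $G$ be the slope, weights and classifier from Theorem 4.1. Use the slope $\lambda/\zeta$, which is at most $\Lambda:=16Nn(12n^2)^n$. Give a landmark pair the weight $144\,\beta\,w(i,x^+,x^-)$ if both landmarks have the same $(c,\beta,i)$, and zero otherwise. These weights are at most $2^{22}/\epsilon^2$. Consider a test point over $x$ whose first tag is $c_0$.

- Pairs with $c=c_0+1$ have the feature $\beta\rho_\lambda(K_i(x,x^+)-K_i(x,x^-))$. They contribute $144\cdot48^{-2}\cdot16\,G(x)=G(x)$.
- Pairs with $c=c_0-1$ have a feature that does not depend on their sign $\beta$, so their contributions cancel.
- Pairs with $c=c_0$ have feature zero unless one landmark is the test point, which has probability at most $2/|\mathcal T|$. Since $\epsilon\geq1/n$, they contribute at most $144\cdot2^{14}n^2\cdot2/|\mathcal T|\le1/n\le\epsilon$ in absolute value.

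The risk is therefore at most $2\epsilon$.

For the second part, take any pair criterion on the tagged domain. Average it over the tag of the test point, and treat the tags of the landmarks as part of $\omega$. This gives a pair criterion on $\mathcal X_m$. By convexity of the hinge loss, it is $(1/2,B)$-good whenever the original is. Theorem 4.2 completes the proof. □

Taking $\epsilon=1/8$ shows that the factors $\log N$ and $\log\log\Lambda$ in Theorem 3 are optimal, even if the risk is allowed to grow from $1/4$ to $1/2$.

### 2.4 Selecting the landmarks

Kar and Jain also propose a heuristic, DSELECT, for choosing informative landmarks. The next result shows that no selection rule can replace tuning on the class $\mathcal C$.

**Theorem 9.** *For every pair criterion on $\mathcal X_m$ there is a $\mathcal C$-task on which every function*
$$G(x)=\mathbb E_\omega\sum_{x',x''\in\operatorname{supp}\mathcal D}w(\omega,x',x'')\,h_\omega(x;x',x''),\qquad \sum_{x',x''}|w(\omega,x',x'')|\le B\ \text{ for all }\omega,$$
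*has risk at least $1-O(Bm^{-1/6})$.*

*Proof.* We may assume that $m$ is large. Draw a random task $(\bar{\mathcal D},\ell)$ as in Section 2.2. Then draw $M=\lceil m^{2/5}\rceil$ points $x_1,\dots,x_M$ from $\bar{\mathcal D}$, and let $\mathcal D$ be their empirical distribution.

Fix $\omega$ and write $h=h_\omega$. By (8), $\mathbb E|\operatorname{cor}_h(x_p,x_q)|\le1400/m$ for $p\ne q$. The same holds for $p=q$, by applying (8) to $h(x;x',x')$. Given the task, $x_p$ and $x_q$, the other sample points are independent draws from $\bar{\mathcal D}$. Hoeffding's inequality and a union bound over $(p,q)$ therefore give
$$\mathbb E\max_{p,q}\Big|\mathbb E_{x\sim\mathcal D}[\ell(x)h(x;x_p,x_q)]\Big|\le\frac{1400M^2}m+O\Big(\sqrt{\frac{\log M}M}\Big)=O(m^{-1/6}).$$
The sample contains both labels with probability at least $1-2(3/4)^M\ge1/2$. Hence, for some sample containing both labels, the mean over $\omega$ of this maximum is $O(m^{-1/6})$. On that task, $\mathbb E[\ell G]=O(Bm^{-1/6})$. □

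## 3 Discussion

Learning a monotone transfer function is worth one extra landmark, in the following sense. A fixed triple criterion always matches it up to a polynomial loss in $B$ and $1/\epsilon_1$, while no fixed pair criterion does. In particular, by Theorems 3.2 and 4, three is the least number of landmarks per feature for which a fixed criterion on $\mathcal C$ has small risk under all distributions with a margin independent of the domain size. With pairs, the search over ramps in FTUNE can be replaced by a single linear problem at a cost of order $\log\log\Lambda$ in the margin, and in the worst case at no smaller cost.

Our lower bounds concern the margin under the hinge loss, which is the quantity that enters the guarantees for learning the transfer function in [1]. They do not bound the number of landmarks when the weights are unrestricted; indeed, $\mathcal C$ is linearly separable by quadratic monomials. We have not determined the corresponding gap for the margin-violation loss of Definition 1 in [1]. We also leave open whether a single similarity can replace the eight in Theorem 4 without random tags.

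## A Comparison with earlier models

The lower bounds apply to the hinge-loss forms of the earlier criteria, whatever similarity or distance is used.

In the model of Balcan and Blum [2], the classifier at margin $\gamma$ is
$$\gamma^{-1}\big(\mathbb E[w(x^+)K(x,x^+)]-\mathbb E[w(x^-)K(x,x^-)]\big),\qquad |w|\le1.$$
This has the form (1) with $\omega$ uniform in $\{+,-\}$, $h_\omega=K(x,x^\omega)$ and $B=2/\gamma$. The model of Wang et al. [3] has $h=\operatorname{sgn}(d(x,x^-)-d(x,x^+))$ and weights of product form. Theorem 4.2 covers both.

In the model of Balcan, Blum and Srebro [4], the classifier is $\gamma^{-1}\mathbb E[\ell(x')K(x,x')\mid x'\text{ is reasonable}]$, where the set of reasonable points may have very small mass $\tau$. This has the form in Theorem 9 with $B=1/\gamma$. Hence a similarity that achieves hinge loss at most $1/2$ in their sense on every $\mathcal C$-task on $\mathcal X_m$ has $\gamma=O((\log n)^{-1/6})$, however small $\tau$ is.
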